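# The Price of Independent Clauses in Learning Logical Semantics

Claude

*Autonomous unpublished manuscript*

## Abstract

A template of $N$ Horn clauses expresses $2^C$ different meanings, and a Bayes mixture that is uniform on them has the minimax log-loss regret $C$. Probabilistic logic programs instead switch each clause on independently. Tiwari et al. showed that probability $1/2$ on every clause loses a constant factor on their examples. We determine the worst-case loss when all $N$ probabilities are chosen optimally.

When the background consists of facts, the regret is at most $3\sqrt{NC}$, and templates with two body atoms per clause attain this order. The regret can therefore be exponential in the capacity. The lower bound survives mixing $2^{\Omega(C/\log N)}$ independent priors. With one body atom the worst case drops to $\Theta(C\log C)$.

We also treat arbitrary labels and weights that are retrained after every example. Every deterministic training rule has $0/1$ regret at least $(\frac12-\varepsilon)T$ on a suitable acyclic reachability template, and at least $(1-\varepsilon)T$ with two body atoms. Both constants are optimal. Hedge over the meanings has regret $O(\sqrt{CT})$ on the same templates.

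## 1 Introduction

A rule learner is scored on what its program deduces, but its uncertainty is usually stored clause by clause. We ask what this representation costs.

We use the framework of Tiwari et al. (2026). Let $\mathrm{BK}$ be a background program and $L$ a template of $N$ ground definite clauses. The *content* of $S\subseteq L$ is the least Herbrand model $\mu(S)$ of $\mathrm{BK}\cup S$. Write
$$\Omega_L=\{\mu(S):S\subseteq L\},\qquad C=C(L)=\log|\Omega_L|,\qquad k=\mathrm{VC}(\Omega_L)\le C,$$
with logarithms to base 2. The *semantic capacity* $C$ is the minimax log-loss regret once the queries separate the contents.

Tiwari et al. compare this value with the uniform prior on clause-sets. On their bandwidth-2 template that prior pays $\frac43n$ bits in the worst case, against $C\approx0.694\,n$. They also report that a learner with one trained weight per clause predicts about as well as Hedge over $\Omega_L$. These findings leave open how large the loss can be, and whether better weights remove it.

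**What is known and what is added.** Let $J(L)$ be the worst-case regret of the best independent prior. The bounds $C\le J(L)\le N$ follow from Tiwari et al. We prove the following.

1. With only facts in the background, the largest possible $J(L)$ has order $\sqrt{NC}$ (Theorem 1).
2. For linear templates it has order $C\log C$, regardless of $N$ (Theorem 2). Theorem 3 settles switchable facts and unrestricted templates.
3. Tuning does not improve the constant $\frac43$ for bandwidth 2. For transitive closure the best weights pay about $3.245\,C$ (Proposition 1).
4. Retrained weights can have linear agnostic regret, with the largest possible slope (Theorem 4).

**Related work.** Four lines of work are relevant.

**1.** *Independent clauses.* The model is the distribution semantics of Sato (1995), as used in ProbLog (De Raedt et al., 2007). The closest result is Corollary 4 of Tiwari et al.: a clause prior is minimax exactly when it induces the uniform law on contents. It gives no size for the unavoidable loss.

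**2.** *Independence in neurosymbolic learning.* Van Krieken et al. (2024) characterize the independent distributions that satisfy a constraint, and count the mixture components needed to cover its models. Van Krieken et al. (2025) relate independence to reasoning shortcuts. Marra et al. (2026) point out that rules can create dependence from independent choices. Our bounds allow for all the dependence that the template creates, and they measure the remaining loss as regret. Example 2 is an instance of the correlation gap of Agrawal et al. (2012).

**3.** *Trees with many leaves.* The structural steps in Theorem 2 adapt arguments of Daligault and Thomassé (2009) to digraphs with cut vertices. For this we use the low-high orders of Georgiadis and Tarjan (2012).

**4.** *Shift hypergraphs.* Theorem 4 uses hypergraphs with large chromatic number and sparse random transversals. This idea goes back to Erdős, Hajnal and Szemerédi (1982); see Nešetřil, Rödl and Sales (2024) for hypergraphs. Our transversal is the closed-syncmer rule of Edgar (2021).

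## 2 Preliminaries: independent clause priors

For $p\in[0,1]^L$, put each clause $c$ in $S$ independently with probability $p_c$. Let $\pi_p$ be the law of $\mu(S)$. Every prior proportional to $2^{-\sum_{c\in S}\mathrm{len}(c)}$ has this form, so additive description lengths are included.

Once the queries separate the contents, the Bayes mixture with this prior has regret $\ell_p(R)=\log(1/\pi_p(R))$ on target $R$ (Tiwari et al., Corollary 4). We call this the *cost* of $R$.

**Definition 1 (Independent regret).** $J(L)=\min_p\max_{R\in\Omega_L}\ell_p(R)$.

We call $L$ a *rule template* if $\mathrm{BK}$ contains only facts. It is *linear* if, in addition, each clause has one body atom. As in Tiwari et al., fixed structural facts in a body are not counted. A linear template is a digraph, and $\mu(S)$ is the set reached from the sources along $S$. We call $L$ a *fact template* if it contains only facts, with $\mathrm{BK}$ arbitrary.

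**Example 1 (Trees cost nothing).** Let the digraph be a tree rooted at the source. Let $f(v)$ count the subtrees with top vertex $v$, and give the arc into $v$ weight $f(v)/(1+f(v))$. By induction, given that the parent of $v$ is reached, the $1+f(v)$ outcomes at and below $v$ are equally likely. So $\pi_p$ is uniform and $J=C$. This covers the WordNet templates of Tiwari et al.

A content $R$ *requires* a clause if every program with content $R$ contains it. It *forbids* the clause if no such program contains it. Independence gives
$$\ell_p(R)\ \ge\sum_{c\text{ required}}\log\frac1{p_c}+\sum_{c\text{ forbidden}}\log\frac1{1-p_c}.\tag{1}$$

For upper bounds, say that a clause *exits* $R$ if its body lies in $R$ and its head does not. The heads of the exiting clauses form the *frontier* $\partial R$.

**Lemma 1 (Derivation and frontier).** *Let $R$ be a content of a rule template. Then $\partial R$ is shattered, so $|\partial R|\le k$. There is a set $D_R\subseteq L$, consisting of one clause with head $v$ for each $v\in R\setminus\mathrm{BK}$, such that*
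$$\ell_p(R)\ \le\sum_{c\in D_R}\log\frac1{p_c}+\sum_{c\text{ exits }R}\log\frac1{1-p_c}.\tag{2}$$

All proofs are in Appendix A.

## 3 Bayesian Model: A square-root law for fixed weights

We begin with the two families of Tiwari et al. The bandwidth-2 template $L_{n,2}$ has source $r_0$ and clauses $r_j\leftarrow r_i$ for $0\le i<j\le n$ with $j-i\le2$. The unordered transitive-closure template $\mathrm{TC}_m$ has the facts $\mathrm{tc}(i,j)$, $i\ne j$, on $m$ constants, with transitivity in the background. Its capacity is $(\frac14+o(1))m^2$ (their Theorem 2).

**Proposition 1 (The two families).** *With $h_2$ the binary entropy,*
$$J(L_{n,2})=\tfrac43n+O(1),\qquad J(\mathrm{TC}_m)=h_2(\tfrac14)\,m^2+O(m).$$
*Thus $J/C$ tends to $1.92\ldots$ and $3.245\ldots$ respectively.*

Both families have $N=O(C)$, so they cannot lose more than a constant factor. Our main result applies also when the syntax is much larger than the semantics.

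**Theorem 1 (Square-root law).**

*(i) Every rule template satisfies $J(L)\le3\sqrt{Nk}\le3\sqrt{NC}$.*

*(ii) Let $N\ge2$ and $14\log N\le K\le N$. There is a rule template with at most $N$ clauses, at most two atoms per body, and capacity at most $K$, such that*
$$J(L)\ge\frac{\sqrt{NK}}{112}.$$
*The same lower bound holds for the worst-case cost of every mixture of at most $2^{K/(224\log N)}$ independent priors.*

At $K=14\log N$ the regret is exponential in the capacity. The mixture statement covers priors in which the clauses are independent given a small shared latent variable. All these templates are groundings of the single schema
$$\mathrm{on}(Z)\leftarrow\mathrm{on}(X),\mathrm{on}(Y),\mathrm{rule}(X,Y,Z),$$
with the $\mathrm{rule}$ facts fixed in the background.

The construction arranges clauses in a square array. Each row is required by one content and each column is forbidden by another. The difficulty is to do this with few contents in total. We process the columns in sequence, and force each stage to fill in its auxiliary atoms before the next stage starts.

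With one body atom the loss is much smaller.

**Theorem 2 (Linear templates).** *Every linear template, with or without cycles, satisfies*
$$J(L)\le4C+50\,k\log(k+1).$$
*There are acyclic linear templates with $C\to\infty$ and $J(L)\ge(1-o(1))\,C\log C$.*

It remains to allow rules in the background. The upper bound in (i) below is the usual count of small generating sets.

**Theorem 3 (Background rules).**

*(i) Every fact template with $k\ge1$ satisfies $J(L)\le k\log\big(e(1+N/k)\big)$. For all $h,w\ge2$ there is a fact template with $N=hw$, $k=h$, $C\le h+\log w$ and $J(L)\ge h(\log w-\log\log w)$.*

*(ii) For every $N\ge2$ there is a template with background rules for which $C=\log(2N)$ and $J(L)=N$.*

## 4 Adversarial Model: Retrained weights and linear regret

A *weight learner* computes $p_t\in[0,1]^L$ as a deterministic function of the examples before round $t$, with unlimited computation. Given the atom $\gamma_t$, it predicts 1 with probability $m_{p_t}(\gamma_t)$, where
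$$m_p(\gamma)=\Pr\nolimits_p[\gamma\in\mu(S)].$$
The labels $y_t$ are arbitrary. The regret is the expected number of mistakes minus the number made by the best content.

Identify contents with their indicator vectors. The predictions available to mixtures of contents then form the polytope $\mathrm{conv}\,\Omega_L$.

**Definition 2 (Independence gap).** $\delta(L)=\max_{q\in\mathrm{conv}\,\Omega_L}\min_p\|m_p-q\|_\infty$.

**Proposition 2 (The gap is the regret rate).** *The minimax regret of weight learners over $T$ rounds lies between $\delta(L)\,T$ and $\delta(L)\,T+\sqrt{(\ln2/2)\,CT}$.*

On a tree $\delta=0$: give the arc $u\to v$ weight $q(v)/q(u)$, with $0/0=0$. A single merge can already create a gap.

**Example 2 (Bandwidth 2).** In $L_{n,2}$ with $n\ge3$, let $q$ be the average of $\{r_0,r_1,r_3\}$ and $\{r_0,r_2,r_3\}$. The atom $r_3$ needs $r_1$ or $r_2$. Decreasing events are positively correlated (Harris's inequality), so
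$$1-m_p(r_3)\ge(1-m_p(r_1))(1-m_p(r_2)).$$
An error $e=\|m_p-q\|_\infty\le\frac12$ therefore satisfies $e\ge(\frac12-e)^2$. Hence $\delta\ge1-\sqrt3/2>0.13$, and every weight learner has linear worst-case regret.

**Theorem 4 (The largest gap).** *Let $\varepsilon>0$.*

*(i) Every linear template has $\delta\le\frac12$, and some acyclic linear template has $\delta\ge\frac12-\varepsilon$.*

*(ii) Some acyclic rule template with at most two atoms per body has $\delta\ge1-\varepsilon$.*

The proof of (i) builds a digraph with a random content that contains every sink but includes each inner vertex only rarely. Under any independent weights, some inner vertex is reached almost as often as some sink.

In (ii) the adversary of Proposition 2 makes the learner err with probability at least $1-\varepsilon$ in each round, while some content errs at most $\varepsilon T$ times. For $\varepsilon<\frac12$, thresholding the marginals at $\frac12$ then gives the wrong answer in every round.

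## 5 Concluding remarks

The rates $C$ and $O(\sqrt{CT})$ do not carry over to independent clause weights, however the weights are chosen. For rule templates, the worst-case cost of a fixed prior changes from $C\log C$ to $\sqrt{NC}$ when a second body atom is allowed.

The results have three limits.

- They are worst-case statements, so they do not conflict with the experiments of Tiwari et al.
- Theorem 4 concerns exact marginals. We do not claim it for the noisy-OR approximation used in those experiments.
- A learner that randomizes its weights escapes Section 4, since it can sample a content from Hedge and use a program for it.

**Open Problem 1.** A mixture of $2^C$ point masses attains regret $C$. Do $2^{o(C)}$ independent components always suffice for regret $O(C)$ on rule templates with $\log N=o(C)$?

**Open Problem 2.** The templates in Theorem 4 come from Ramsey's theorem and are very large. How small can a linear template with $\delta\ge\frac12-\varepsilon$ be?

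## References

- S. Agrawal, Y. Ding, A. Saberi, Y. Ye. Price of correlations in stochastic optimization. *Operations Research*, 2012.
- J. Daligault, S. Thomassé. On finding directed trees with many leaves. arXiv:0904.2658, 2009.
- L. De Raedt, A. Kimmig, H. Toivonen. ProbLog: a probabilistic Prolog and its application in link discovery. *IJCAI*, 2007.
- R. Edgar. Syncmers are more sensitive than minimizers for selecting conserved k-mers in biological sequences. *PeerJ*, 2021.
- P. Erdős, A. Hajnal, E. Szemerédi. On almost bipartite large chromatic graphs. *Annals of Discrete Mathematics*, 1982.
- L. Georgiadis, R. E. Tarjan. Dominator tree certification and independent spanning trees. arXiv:1210.8303, 2012.
- G. Marra, P. Genevès, M. Bienvenu, T. Schiex, S. Thiébaux, S. Maniu. Challenges, opportunities, and misconceptions in neurosymbolic AI. arXiv:2611.09356, 2026.
- J. Nešetřil, V. Rödl, M. Sales. On Pisier type theorems. *Combinatorica*, 2024.
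- T. Sato. A statistical learning method for logic programs with distribution semantics. *ICLP*, 1995.
- A. Tiwari, A. G. Gray, J. Lenchner, S. Rubin, N. Feamster, W. Szpankowski. Optimal learning of logical semantics from data. arXiv:2611.41815, 2026.
- E. van Krieken, P. Minervini, E. M. Ponti, A. Vergari. On the independence assumption in neurosymbolic learning. arXiv:2404.08458, 2024.
- E. van Krieken, P. Minervini, E. M. Ponti, A. Vergari. Neurosymbolic reasoning shortcuts under the independence assumption. arXiv:2507.11357, 2025.

## A Full proofs

If $k=0$ there is only one content and $J=0$. We therefore assume $k\ge1$.

### A.1 Derivation and frontier (Lemma 1), and a row bound

*Proof of Lemma 1.* Run forward chaining on a program with content $R$. For each atom of $R\setminus\mathrm{BK}$, keep one clause that derives it at its first appearance. These clauses form $D_R$, and $\mu(D_R)=R$.

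If $S\supseteq D_R$ contains no exiting clause, then $R$ is closed under $S$, so $\mu(S)=R$. The probability of this event gives (2). For $A\subseteq\partial R$, add to $D_R$ one exiting clause for each atom of $A$. The resulting content is $R\cup A$, so $\partial R$ is shattered. ∎

**Lemma 2 (Rows).** *Let $c_{ij}$, for $i\le w$ and $j\le h$, be distinct clauses, with $w\ge2$. Suppose each row $\{c_{ij}\}_j$ is required by some content, and one content forbids all $wh$ clauses. Then $J\ge h(\log w-\log\log w)$.*

*Proof.* Take an optimal $p$. By (1) and $\log\frac1{1-x}\ge x$, the $wh$ weights sum to at most $J$. So some row has mean weight at most $J/(wh)$. By (1) and convexity, $J\ge h\log(wh/J)$. Thus $z=J/h$ satisfies $z2^z\ge w$, which forces $z\ge\log w-\log\log w$. ∎

### A.2 The two families (Proposition 1)

*Bandwidth.* For $a=0,1,2$, consider the content consisting of $r_0$ and all $r_j$ with $j\not\equiv a\pmod3$. Let $j\ge3$. Both clauses with head $r_j$ are forbidden when $a\equiv j$. The one from $r_{j-1}$ is required when $a\equiv j-2$, and the one from $r_{j-2}$ when $a\equiv j-1$. Since $\log\frac1{p(1-p)}\ge2$, the three costs sum to at least $4(n-2)$.

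Conversely, take all weights $\frac12$ and reveal the atoms in order. An atom costs 2 bits if it is absent while both its predecessors are present, and at most 1 bit otherwise. Positions costing 2 bits are at least three apart. So every cost is at most $n+\lceil n/3\rceil$.

*Transitive closure.* Here $N=m(m-1)$. Every content has a program with at most $m^2/4+2m$ facts: take an in-tree and an out-tree in each strong component, and one arc for each covering pair of components. The covering graph is triangle-free, so Mantel's theorem bounds the latter by $m^2/4$. With all weights $\frac14$, this one program has probability at least $2^{-h_2(1/4)m^2-O(m)}$.

Conversely, let $A$ be a uniformly random set of $\lfloor m/2\rfloor$ constants. The content $A\times A^c$ is its own only program. It contains each fact with probability $\theta=\lfloor m^2/4\rfloor/N$. By Gibbs' inequality its expected cost under any $p$ is at least $Nh_2(\theta)=h_2(\frac14)m^2+O(m)$. ∎

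### A.3 The square-root law (Theorem 1)

*Upper bound.* Let $\Delta_v$ be the number of clauses with head $v$, and put $x_v=\Delta_v\sqrt{k/N}$. Give each of these clauses weight $1/(1+x_v^2)$. We use $\ln(1+x^2)\le x$ for $x\ge0$.

In nats, the first sum in (2) is at most $\sum_vx_v=\sqrt{Nk}$. A frontier atom $v$ contributes to the second sum at most
$$\Delta_v\ln(1+x_v^{-2})\le\Delta_v/x_v=\sqrt{N/k}.$$
There are at most $k$ frontier atoms. Hence $J\le2(\log e)\sqrt{Nk}\le3\sqrt{Nk}$.

*Lower bound, Step 1 (one block).* Fix $w,h\ge1$ and let $\mathrm{BK}=\{g_0\}$. Use the conventions $a_0=b_0=g_0$ and $x_{t,0}=u_{t,0}=g_{t-1}$. For $1\le t,i\le w$ and $1\le j\le h$, take the clauses
$$\begin{aligned}
&a_i\leftarrow a_{i-1},\qquad b_i\leftarrow b_{i-1}&&\text{(selectors)}\\
&x_{t,i}\leftarrow x_{t,i-1},\,a_i&&\text{(copy)}\\
&v_{t,j}\leftarrow x_{t,i},\,b_{w+1-i}&&\text{(array clause }c_{t,i,j}\text{)}\\
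&u_{t,j}\leftarrow u_{t,j-1},\,v_{t,j}&&\text{(collect)}\\
&x_{t,i}\leftarrow x_{t,i-1},\,u_{t,h}&&\text{(fill)}\\
&g_t\leftarrow x_{t,w},\,u_{t,h}&&\text{(advance).}
\end{aligned}$$
Their number is $3w+2w^2+hw^2+hw\le7hw^2$. *Stage* $t$ consists of the atoms $x_{t,i}$, $v_{t,j}$, $u_{t,j}$ with $i,j\ge1$, together with $g_t$.

*Step 2 (few contents).* A content that meets stage $t$ contains $g_{t-1}$. A content that contains $g_t$ contains all of stage $t$. So a content is determined by the following data:

- its prefixes of the two selector chains;
- its number of complete stages;
- in the next stage, its prefix of the $x$-chain, its set of $v$-atoms, and its prefix of the $u$-chain.

There are thus at most $(w+1)^4(h+1)2^h$ contents. The capacity is at most $2h+4\log(w+1)$.

*Step 3 (rows and columns).* Let $R_i$ contain all stages, together with $a_0,\dots,a_i$ and $b_0,\dots,b_{w+1-i}$. This is a content: in each stage, copy up to $x_{t,i}$, apply the clauses $c_{t,i,j}$, collect, fill and advance.

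We claim that $R_i$ requires $c_{t,i,j}$ for all $t,j$. In a program with content $R_i$, suppose $v_{t,j}$ is first derived by $c_{t,i',j}$. At that time $u_{t,h}$ is not yet derived. So $x_{t,i'}$ came from a copy clause, which gives $i'\le i$. Also $b_{w+1-i'}\in R_i$, which gives $i'\ge i$.

Let $R'_t$ contain $g_0$, both selector chains, all stages before $t$, and $x_{t,1},\dots,x_{t,w}$. This is a content, and it forbids $c_{t,i,j}$ for all $i,j$.

Given $p$, define the *scores*
$$\sigma(R_i)=\#\{(t,j):p_{c_{t,i,j}}\le\tfrac12\},\qquad\sigma(R'_t)=\#\{(i,j):p_{c_{t,i,j}}>\tfrac12\}.$$
By (1), each cost is at least the corresponding score. The $2w$ scores lie in $[0,hw]$. Each array clause is counted exactly once, so their mean is $hw/2$.

*Step 4 (mixtures).* Take $r$ blocks on disjoint atoms. In each block, choose one of the $2w$ contents uniformly and independently. Under any fixed $p$, costs add over blocks. By Hoeffding's inequality, the total score is at most $rhw/4$ with probability at most $e^{-r/8}$.

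Given at most $2^{r/8}$ independent priors, a union bound yields a target whose cost exceeds $rhw/4$ under each of them. Its cost then exceeds $rhw/4$ under every mixture of them.

*Step 5 (parameters).* Put
$$h=\lceil\log N\rceil,\qquad r=\lfloor K/(7h)\rfloor,\qquad w=\lfloor\sqrt{N/K}\rfloor.$$
Then $r,w\ge1$, $K/14\le rh\le K/7$, and $\log(w+1)\le h$. The template has at most $7rhw^2\le N$ clauses and capacity at most $6rh\le K$. Finally, $rhw/4\ge\sqrt{NK}/112$ and $r/8\ge K/(224\log N)$. ∎

### A.4 Linear templates (Theorem 2)

*Lower bound.* Take a source $r$ and arcs $r\to a_i$ and $a_i\to b_j$, for $i\le w$ and $j\le h$. Then $h\le C\le h+w$. The content $\{r,a_i,b_1,\dots,b_h\}$ requires all arcs leaving $a_i$. The content $\{r,a_1,\dots,a_w\}$ forbids all arcs $a_i\to b_j$. Apply Lemma 2 with $w=\lceil h/\log h\rceil$.

*Overview of the upper bound.* We show that all but $O(k)$ vertices have in-degree at most two. Most of them lie along a few paths on which no out-tree can branch. Their arcs receive weights close to 1. Stopping deep inside such a path is then expensive, but the length of the path accounts for a matching share of the capacity.

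*Step 1 (reduction).* Merge the sources into a root $r$ and discard unreachable vertices. Delete arcs for as long as $\Omega_L$ is unchanged, and give the deleted clauses weight 0. A *rooted path* is a simple directed path starting at $r$.

By Proposition 2(b) of Tiwari et al., a set $A\not\ni r$ is shattered exactly when each $a\in A$ is the end of a rooted path avoiding $A\setminus\{a\}$. Hence the nonempty shattered sets are the leaf sets of nontrivial out-trees rooted at $r$. (Given $A$, delete its outgoing arcs, take a search tree and prune it.) In particular, every such out-tree has at most $k$ leaves.

For each remaining arc $u\to v$, there is a content inside which $v$ cannot be reached without that arc. So some rooted path to $u$ avoids $v$ and every other in-neighbour of $v$. An in-neighbourhood of size at least two is therefore shattered, and all in-degrees are at most $k$.

*Step 2 (search orders).* A *search order* is a linear order of the vertices that starts with $r$ and gives every other vertex an earlier in-neighbour. We claim that in any search order, fewer than $3k$ vertices have two earlier in-neighbours. The argument follows Corollary 2 of Daligault and Thomassé.

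Suppose $s$ of the $n$ non-root vertices do. Choose a set $U$ of $n-s$ vertices that contains the unique earlier in-neighbour of each of the others. It contains $r$, because of the second vertex in the order. Fix a pair of earlier in-neighbours for each of the $s$ vertices.

The pairs that avoid $U$ form a graph with at most $s$ edges on the $s+1$ vertices outside $U$. By Turán's theorem it has an independent set $I$ with $|I|\ge(s+1)/3$. Every non-root vertex can choose an earlier parent outside $I$. All of $I$ then consists of leaves, so $s<3k$.

*Step 3 (two spanning trees).* The *mirror* of a preorder of a tree is obtained by reversing the order of the children at every vertex. One vertex precedes another in both orders exactly when it is a proper ancestor.

Say that $u$ *dominates* $v$ if every rooted path to $v$ contains $u$. This is the ancestor relation of the dominator tree. We use the following theorem of Georgiadis and Tarjan (2012).

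> If all vertices are reachable from $r$, the dominator tree has a preorder $<_1$ with the following property. Each $v\ne r$ either has an arc from its parent in that tree, or has in-neighbours $u<_1v<_1u'$ with $u'$ not dominated by $v$.

Let $<_2$ be the mirror of $<_1$. In the second case $u'<_2v$, so both orders are search orders. For $i=1,2$, form a spanning out-tree $T_i$ by choosing for each $v\ne r$ an in-neighbour $\mathrm{pa}_i(v)<_iv$. A preorder of each $T_i$ and its mirror give four more search orders.

Call $v\ne r$ *special* if it has two earlier in-neighbours in one of these six orders, and *ordinary* otherwise. Fewer than $18k$ vertices are special. An ordinary vertex $v$ has two properties.

**(P1)** *Its only in-neighbours are $\mathrm{pa}_1(v)$ and $\mathrm{pa}_2(v)$.* By Step 1, $v$ dominates none of its in-neighbours. So each of them precedes $v$ in $<_1$ or in $<_2$.

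**(P2)** *If its two parents differ, then $\mathrm{pa}_2(v)$ is a proper descendant of $v$ in $T_1$, and symmetrically.* Indeed, $\mathrm{pa}_1(v)$ precedes $v$ in both preorders of $T_1$, so $\mathrm{pa}_2(v)$ follows $v$ in both.

*Step 4 (forced paths).* Call a vertex *plain* if it and all its out-neighbours are ordinary, and it has exactly one child in each $T_i$. Each $T_i$ has at most $2k$ vertices whose number of children is not one. So at most $18k+18k^2+4k\le40k^2$ vertices are not plain.

By (P1), the out-neighbours of a plain vertex are its children in $T_1$ and $T_2$. Call it a *link* if the two children coincide, and a *fork* otherwise.

**(P3)** *A fork dominates no other vertex.* Suppose the fork $x$ dominates $z\ne x$. Then it dominates its successor $y$ on a rooted path to $z$. So $x$ precedes $y$ in both $<_1$ and $<_2$. As $y$ is ordinary, $\mathrm{pa}_1(y)=\mathrm{pa}_2(y)=x$, and $x$ is a link.

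**(P4)** *Let $Q$ be a simple path of plain vertices that passes forks $x,y,z$ in this order, with only links between them. If $Q$ leaves $y$ along $T_i$, then the child of $z$ in the other tree is the successor of $x$ on $Q$.*

To prove this, take $i=1$. Let $x'$ and $y'$ be the successors of $x$ and $y$ on $Q$. Each has two different parents, since $x$ and $y$ are forks. The disjoint subpaths $Q[x',y]$ and $Q[y',z]$ lie in both trees.

By (P2), $T_2$ contains a path from $y'$ to $y$. Since plain vertices have a unique child in $T_2$, this path begins with $Q[y',z]$. Since parents are unique, it ends with $Q[x',y]$. Hence $q=\mathrm{pa}_2(x')$ is either $z$, or a proper $T_2$-descendant of $z$ lying outside $Q[x',z]$.

Suppose the latter. By (P2), $q$ is a $T_1$-descendant of $x'$. The path $Q[x',z]$ lies in $T_1$ and does not branch there, so $q$ is also a proper $T_1$-descendant of $z$. Then $z$ precedes $q$ in both $<_1$ and $<_2$, contradicting (P3). So $q=z$, which proves (P4).

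*Step 5 (depths).* A *run* of a rooted path is a maximal subpath of plain vertices. Cut each run just after its first fork and just after its second fork, giving at most three *pieces*. By (P4), each piece follows one of the two trees. Also by (P4), each non-final vertex of a piece has only one out-neighbour that does not occur earlier on the rooted path.

A run starts at a child, in $T_1$ or $T_2$, of a non-plain vertex. There are at most $2(40k^2+k)\le82k^2$ such children. So pieces start at no more than $(1+2+4)\cdot82k^2=574k^2$ vertices.

For plain $v$, let $d(v)$ be the least number of vertices in the last piece of a rooted path ending at $v$. For other $v\ne r$, let $d(v)=1$. A piece is determined by its first vertex, its tree and its length. With $B=1200k^2$, it follows that
$$\#\{v:d(v)=d\}\le B\qquad\text{for every }d.\tag{3}$$

Now let $A$ be a nonempty shattered set, and take an out-tree with leaf set $A$. For $a\in A$, call the last $d(a)$ vertices of the tree path to $a$ its *leg*. If $a$ is plain, the leg lies in the last piece of that path. So every leg vertex other than $a$ has exactly one child in the out-tree.

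The legs are therefore disjoint pendant paths. Deleting any terminal segment from each leg leaves a content. Hence $\prod_{a\in A}(1+d(a))\le|\Omega_L|$, and
$$\sum_{a\in A}\log d(a)\le C.\tag{4}$$

*Step 6 (weights).* Give each arc into a special vertex weight $1/(k+1)$. Give each arc into an ordinary vertex $v$ weight $1-\epsilon_v$, where $\epsilon_v=1/(B\,d(v)^2)$.

By (3), $\sum_v\epsilon_v\le\pi^2/6$. Since $\log\frac1{1-\epsilon}\le2\epsilon$ for $\epsilon\le\frac12$, the first sum in (2) is at most $18k\log(k+1)+4$.

In the second sum, a special frontier vertex contributes at most $k\log(1+1/k)\le\log e$. An ordinary one contributes at most $2\log B+4\log d(v)$, by (P1). The frontier is shattered, so (4) bounds the second sum by $2k\log B+4C$. The total is at most $4C+50k\log(k+1)$. ∎

### A.5 Background rules (Theorem 3)

*(i)* Let $F$ be an inclusion-minimal set of facts with content $R$. No fact of $F$ follows from the others, so $\mu(F')\cap F=F'$ for all $F'\subseteq F$. Thus $F$ is shattered and $|F|\le k$. With all weights $k/(N+k)$, the event $S=F$ gives
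$$\ell_p(R)\le k\log(1+N/k)+N\log(1+k/N)\le k\log\big(e(1+N/k)\big).$$

For the lower bound, take $w$ groups of $h$ facts. Let the background derive every fact from any two facts in different groups. The contents are the subsets of single groups and the full set. Hence $C\le h+\log w$ and $k=h$. Each group is a content that requires all its facts, and the empty content forbids every fact. Apply Lemma 2.

*(ii)* Put $n=N-1$. Let $L$ consist of the fact $z$ and the rules $a_i\leftarrow b_i$ for $1\le i\le n$. Let $\mathrm{BK}$ consist of the fact $b_1$ and all rules
$$b_{i+1}\leftarrow a_i,\qquad b_i\leftarrow z,\qquad a_i\leftarrow a_{i+1}$$
with indices in $\{1,\dots,n\}$. A content is determined by its prefix of the $a_i$ and by whether it contains $z$. All $2N$ combinations occur.

The content with $z$ and no $a_i$ has the unique program $\{z\}$. Without $z$, the first derivation of an atom in $\{a_i,\dots,a_n\}$ must use $a_i\leftarrow b_i$. So the content with all $a_i$ and without $z$ has the unique program $L\setminus\{z\}$. These two costs sum to at least $2N$, so $J\ge N$. Weights $\frac12$ give $J\le N$. ∎

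### A.6 The gap is the regret rate (Proposition 2)

For the upper bound, let $q_t\in\mathrm{conv}\,\Omega_L$ be the prediction vector of Hedge, which depends only on earlier examples. Hedge has regret at most $\sqrt{(\ln2/2)CT}$ (Tiwari et al., Theorem 6). Choosing $p_t$ with $\|m_{p_t}-q_t\|_\infty\le\delta$ adds at most $\delta$ per round.

For the lower bound, fix $q$ attaining $\delta$. In round $t$, query an atom with $|m_{p_t}(\gamma_t)-q(\gamma_t)|\ge\delta$. Label it 1 if $m_{p_t}(\gamma_t)<q(\gamma_t)$, and 0 otherwise. The learner's expected loss is at least $|q(\gamma_t)-y_t|+\delta$. The sum $\sum_t|q(\gamma_t)-y_t|$ is an average of the losses of contents, so it is at least the best such loss. ∎

### A.7 The largest gap (Theorem 4)

*Upper bound in (i).* Fix a forest that spans the reachable atoms from the sources. Give its arcs leaving a source weight $\frac12$, its other arcs weight 1, and all remaining arcs weight 0. Every reachable non-source atom then has marginal $\frac12$. Every other atom has the same value in all contents. So $\delta\le\frac12$.

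*Step 1 (construction).* Fix $0<\eta<\frac14$, and put $s=\lceil2/\eta\rceil$ and $H=\lceil\eta^{-s-1}\rceil$. By Ramsey's theorem, choose $n$ so that every colouring of the $s$-subsets of $[n]$ with $2^{2^s}$ colours has a $(2s-1)$-set whose $s$-subsets all have one colour.

The *band* of a set $\{i_1<\dots<i_{2s-1}\}$ consists of its $s$ windows $\{i_j,\dots,i_{j+s-1}\}$, for $1\le j\le s$. Every such colouring therefore has a monochromatic band.

We build an acyclic digraph together with vertex sets called *gates*. The only gate of level 0 is $\{r\}$, where $r$ is the source. For each gate $E$ of level $t<H$:

- create a new copy $W_E$ of the family of $s$-subsets of $[n]$, whose elements we call *inner* atoms;
- add all arcs from $E$ to $W_E$;
- declare each band in $W_E$ a gate of level $t+1$.

For each gate $E$ of level $H$, add a *sink* $y_E$ with arcs from all of $E$.

*Step 2 (the mixture).* Rank the elements of $[n]$ uniformly at random. Select an $s$-set if its top-ranked element is its smallest or its largest element. This has probability $2/s\le\eta$.

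Every band contains a selected window. Indeed, let $i_j$ be the top-ranked element of its $(2s-1)$-set. If $j\le s$, the window starting at $i_j$ is selected. Otherwise the window ending at $i_j$ is selected.

By induction on the level, the source, all copies of selected sets and all sinks form a content. The mean $q$ of this random content is at most $\eta$ on inner atoms and equals 1 on sinks.

*Step 3 (independent weights).* We claim that for every $p$ there are an inner atom $v$ and a sink $y$ with
$$m_p(y)\le m_p(v)+2\eta.\tag{5}$$

Start with $E_0=\{r\}$. Given a gate $E_t$ with $t<H$, define for $v\in W_{E_t}$ and $X\subseteq E_t$
$$f_v(X)=1-\prod_{u\in X}(1-p_{u\to v}).$$
Colour $v$ by the family $\{X\subseteq E_t:f_v(X)\ge1-\eta\}$. There are at most $2^{2^s}$ colours. Let $E_{t+1}$ be a monochromatic band, and let $\mathcal F_t$ be its colour.

Put $X_t=\mu(S)\cap E_t$. This set depends only on arcs entering levels up to $t$. Given $X_t$, the atoms $v\in E_{t+1}$ are therefore reached independently, with probabilities $f_v(X_t)$.

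If $X_t$ is empty then so is $X_{t+1}$, so the numbers $\alpha_t=\Pr[X_t\ne\emptyset]$ are nonincreasing. Choose $t<H$ with $\alpha_t-\alpha_{t+1}\le1/H\le\eta^{s+1}$.

Whenever $X_t\notin\mathcal F_t$, the set $X_{t+1}$ is empty with conditional probability at least $\eta^s$. Hence
$$\Pr[X_t\ne\emptyset,\ X_t\notin\mathcal F_t]\le\eta.$$
For any $v\in E_{t+1}$ it follows that
$$m_p(v)\ge(1-\eta)(\alpha_t-\eta)\ge\alpha_t-2\eta.$$
Since $m_p(y_{E_H})\le\alpha_H\le\alpha_t$, this proves (5).

Let $e=\|m_p-q\|_\infty$. Then (5) gives $1-e\le e+3\eta$. So $\delta\ge\frac12-\frac32\eta$, which proves (i).

*Step 4 (two body atoms).* Take $b$ copies of the digraph sharing only the source, with $(1-\eta)^b\le\eta$. List all their sinks as $y_1,\dots,y_M$. Add the clauses $z_1\leftarrow y_1$ and $z_j\leftarrow z_{j-1},y_j$ for $2\le j\le M$. The random content of Step 2, used in every copy, extends to include all $z_j$. So $q(z_M)=1$.

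If some inner atom has marginal above $1-3\eta$, then $\|m_p-q\|_\infty\ge1-4\eta$. Otherwise, by (5), each copy has a sink with marginal at most $1-\eta$. These $b$ sinks are reached independently, and $z_M$ needs all of them. Thus $m_p(z_M)\le\eta$.

In both cases the distance is at least $1-4\eta$, which proves (ii). ∎
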